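# A Converse to Euler's Theorem Without Totality or Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich, Davies and Schuurmans use Euler's identity to write a homogeneous model as a linear combination of the features generated by its parameters. They show that in three or more dimensions this requires more than partial derivatives. We ask about the opposite implication, and prove that in every dimension, a function whose partial derivatives exist and satisfy Euler's identity at every point is homogeneous. No continuity or boundedness is assumed, and such functions can be discontinuous. The same method gives a mean value inequality for functions with partial derivatives everywhere, which extends the solution of a problem of Baire from two variables to any number.

For other symmetries the converse can fail: a bounded function on $\mathbb R^3$ can satisfy the differential identity of a rotation everywhere without being invariant under it. We show that for locally Lipschitz vector fields such failures are confined to a nowhere dense set. We also determine exactly which linear vector fields admit no failure on any open set.

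## 1 INTRODUCTION

In the holographic representation of [14], a parameter $s$ of a model $M_w$ generates the feature $f_s(x)=\partial M_w(x)/\partial w_s$. If the model is homogeneous in a set $S'$ of parameters, Euler's theorem gives

$$M_w(x)=\sum_{s\in S'}w_sf_s(x). \tag{1}$$

This uses *totality*, that is, joint differentiability in the parameters of $S'$. Appendix E of [14] shows that partial derivatives suffice for two parameters but not for three.

Suppose instead that the features exist and that (1) holds at every $w$. Must the model be homogeneous? The usual argument differentiates along a ray with the chain rule, which is the step that totality justifies. Without totality, we do not even know that the model is continuous along the ray.

We show that the answer is yes in every dimension (Section 3). We then consider general first-order identities (Section 4). Symmetries of a network give linear identities among its generated features [10], and we determine which one-parameter linear symmetries can be recovered from their identities when only partial derivatives are available (Section 5). Rescalings of the parameters always can. In three or more dimensions, almost all linear symmetries cannot. The proofs are in the appendices.

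## 2 RELATED WORK

Baire [1] showed that a continuous function with partial derivatives satisfying $f_x+f_y=0$ is a function of $x-y$, and asked whether continuity can be dropped; see also Chernoff and Royden [4]. Maslyuchenko and Mykhaylyuk [11] proved that it can. Theirs is the closest result to ours, and some planar equations with variable coefficients are treated in [12]. Kasuga studied continuous solutions that need not be totally differentiable, first in two variables [7] and then, for homogeneous linear equations, in any number [8]. For regular functions, the stability of Euler's equation is studied in [5].

To our knowledge, discontinuous solutions in three or more variables have not been treated. Two things change there. In the plane, the axis-parallel lines through two nearby points meet, which lets one compare the values at those points; in space they are usually skew. Also, the planar solutions of Baire's equation turn out to be continuous, while in space solutions need not be.

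Our main proof applies the category theorem to the closed set where the conclusion fails, as in the Looman–Menchoff theorem [13]. It also uses the quasi-continuity of separately continuous functions [1, 9] and the invariance criterion of Bony and Brezis [2, 3]. We connect these by sliding a ball until it touches the bad set, a device familiar from proofs of the strong maximum principle. Some axis-parallel line through the touching point must enter the ball, and this takes the place of intersecting lines.

## 3 THE CONVERSE OF EULER'S THEOREM

Throughout, $\Omega\subseteq\mathbb R^n$ is open and $e_1,\dots,e_n$ are the coordinate vectors. A function $f:\Omega\to\mathbb R$ is *partially differentiable* if all of its partial derivatives exist and are finite at every point. We write $\nabla f$ for the vector of partial derivatives. We call $f$ *homogeneous* if $f(\lambda x)=\lambda f(x)$ for all $\lambda>0$.

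**Theorem 1** *Let $\Omega$ be closed under multiplication by positive scalars, let $f$ be partially differentiable on $\Omega$, and let $\epsilon\ge0$. If $|x\cdot\nabla f(x)-f(x)|\le\epsilon$ everywhere, then $|f-h|\le\epsilon$ for some homogeneous $h$. In particular, if Euler's identity holds everywhere, then $f$ is homogeneous.*

The constant function $f=\epsilon$ shows that the bound is sharp. Fixing the input and the parameters outside $S'$ answers our question.

**Corollary 2** *Given a model family $\{M_w\}_{w\in\mathbb R^S}$ with $S$ finite, a subset $S'\subseteq S$ and an input $x$, suppose that at every $w$ the partial derivatives in (1) exist and (1) holds. Then multiplying the parameters in $S'$ by $\lambda\ge0$ multiplies $M_w(x)$ by $\lambda$.*

The hypothesis does not force continuity. Define

$$f(x,y,z)=\frac{(x+y+z)(x-y)(y-z)(z-x)}{\big((x-y)^2+(y-z)^2+(z-x)^2\big)^{3/2}},$$

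with $f=0$ on the line $x=y=z$. Off this line $f$ is smooth and homogeneous, and it vanishes on every axis-parallel line that meets this line. So Euler's identity holds everywhere, yet $f$ is discontinuous at $(1,1,1)$.

Nor can the implication be reversed. The function $(x-z)^2(y-z)/\big((x-z)^2+(y-z)^2\big)$, extended by zero, is homogeneous and partially differentiable everywhere. It violates Euler's identity at $(1,1,1)$.

Our method also gives a mean value inequality.

**Theorem 3** *If $f$ is partially differentiable on an open set $\Omega$ containing the segment from $x$ to $x+v$, then*

$$\inf_\Omega\, v\cdot\nabla f\;\le\; f(x+v)-f(x)\;\le\;\sup_\Omega\, v\cdot\nabla f .$$

Baire's problem is the case $n=2$, $v=(1,1)$, $v\cdot\nabla f=0$. The set $\Omega$ may be any neighborhood of the segment, but not the segment itself. Indeed, $2xy/(x^2+y^2)$, extended by zero, has vanishing partial derivatives on the whole diagonal and is not constant there.

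## 4 GENERAL IDENTITIES

Let $X=(a,b):\Omega\times\mathbb R\to\mathbb R^n\times\mathbb R$ be locally Lipschitz. In this section, $f$ is partially differentiable and

$$a(x,f(x))\cdot\nabla f(x)\ \ge\ b(x,f(x))\qquad\text{for all }x\in\Omega. \tag{2}$$

A *characteristic* is a trajectory $(x(t),z(t))$, $0\le t\le T$, of $X$ in $\Omega\times\mathbb R$. Define $C$ to be the closure in $\Omega\times\mathbb R$ of $\{(x,z):z\le f(x)\}$. The following is our main tool.

**Theorem 4** *Under (2), every characteristic that starts in $C$ stays in $C$.*

We next pass from $C$ to the values of $f$. This is possible at most points.

**Theorem 5** *Suppose that $a$ depends only on $x$ and that equality holds in (2). Then $f$ is continuous on a dense open set. If a characteristic has $z(0)=f(x(0))$ and $f$ is continuous at $x(0)$, then $z(T)=f(x(T))$ and $f$ is continuous at $x(T)$.*

To reach every point, we need a condition on $a$. A map is *triangular* if its $j$th component depends only on the coordinates numbered $j$ or higher. A field $a(x)$ is *locally triangular* if every point where $a\ne0$ lies in an open box on which $\mu a$ is triangular, for some positive Lipschitz function $\mu$ and some ordering of the coordinates.

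Constant fields and diagonal linear fields are triangular. Every locally Lipschitz field with $n\le2$ is locally triangular: put a nonzero component $a_j$ last and take $\mu=1/|a_j|$.

**Theorem 6** *Suppose that $a$ depends only on $x$ and is locally triangular. Under (2), every characteristic with $z(0)\le f(x(0))$ has $z(T)\le f(x(T))$. If equality holds in (2), every characteristic that starts on the graph of $f$ stays on it.*

## 5 WHICH SYMMETRIES FOLLOW FROM THEIR IDENTITIES

Some condition on $a$ is necessary. On $\mathbb R^3$, the field $a=(z-y,\,x-z,\,y-x)$ generates the rotations about the diagonal. These preserve

$$u=x+y+z,\qquad v=-(xy+yz+zx+1),$$

and the circle $\gamma=\{u=v=0\}$ is a single orbit. Define

$$f=\frac{u^3(v^3-u^2v)}{u^6+(v^3-u^2v)^2}\ \text{ off }\gamma,\qquad f=\frac{xyz}{1+(xyz)^2}\ \text{ on }\gamma .$$

Clearly $|f|\le 1/2$. We check three properties.

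1. *Off $\gamma$, we have $a\cdot\nabla f=0$.* The denominator vanishes only on $\gamma$, so elsewhere $f$ is a smooth function of $u$ and $v$.
2. *On $\gamma$, all partial derivatives vanish.* Where $u\neq 0$ we have $f=q/(1+q^2)$ with $q=(v/u)^3-v/u$. Moving from $(x,y,z)\in\gamma$ to $(x+s,y,z)$ gives $u=s$ and $v=sx$, so $q=x^3-x$. On $\gamma$, the three coordinates are the roots of $t^3-t-xyz$, so $q=xyz$. Hence $f$ is constant on this line, and by symmetry on the other two.
3. *$f$ is not constant on $\gamma$.* It vanishes at $(1,-1,0)$ but not at $(2,-1,-1)/\sqrt3$.

So $a\cdot\nabla f=0$ at every point of $\mathbb R^3$, but $f$ is not rotation invariant. We can say exactly which linear fields allow this.

**Definition 7** A real $n\times n$ matrix $A$ is *faithful* if, for every open $\Omega$, every partially differentiable $f$ with $(Ax)\cdot\nabla f(x)=0$ on $\Omega$ is constant on every arc $t\mapsto e^{tA}x$ in $\Omega$.

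Draw an edge $i\to j$ whenever $i\ne j$ and $A_{ji}\ne0$, and repeatedly delete a vertex with no outgoing edge. The remaining set $K$ consists of the vertices from which a directed cycle can be reached. The *core* of $A$ is its $K\times K$ submatrix.

**Theorem 8** *A matrix is faithful if and only if its core is empty, or deleting some one row of its core leaves a matrix of rank at most one.*

Thus every matrix is faithful when $n\le2$, and almost no matrix is faithful when $n\ge3$. The generator of a rotation of $\mathbb R^3$ is faithful exactly when its axis lies in a coordinate plane. Among symmetries of networks, rescaling the weights at a relu node has a diagonal generator, which is faithful. Rotating two hidden units of a linear network with one input and one output has an invertible $4\times4$ core, so its generator is not.

## 6 DISCUSSION

Deriving (1) from homogeneity needs more than partial derivatives, but deriving homogeneity from (1) does not. The difficulty in the second direction lies entirely with discontinuous models, which the abstract model families of [14] allow.

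It matters that (2) is linear in $\nabla f$. A bounded continuous partially differentiable function on $\mathbb R^n$ has a maximizing sequence along which $\nabla f\to0$ [6]. This fails without continuity. In polar coordinates, $f=e^{-r}\sin2\theta$ with $f(0)=0$ is partially differentiable and has supremum $1$, but $\|\nabla f\|\ge|f|$ everywhere.

We do not know whether the nowhere dense set of exceptional trajectories permitted by Theorem 5 can have positive measure.

## References

[1] R. Baire. Sur les fonctions de variables réelles. *Ann. Mat. Pura Appl.*, 3, 1899.

[2] J.-M. Bony. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier*, 19, 1969.

[3] H. Brezis. On a characterization of flow-invariant sets. *Comm. Pure Appl. Math.*, 23, 1970.

[4] P. R. Chernoff and H. L. Royden. The equation $\partial f/\partial x=\partial f/\partial y$. *Amer. Math. Monthly*, 82, 1975.

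[5] D. S. Cîmpean and D. Popa. Hyers–Ulam stability of Euler's equation. *Appl. Math. Lett.*, 24, 2011.

[6] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47, 1974.

[7] T. Kasuga. On the linear partial differential equation of the first order. *Osaka Math. J.*, 5:211–225, 1953.

[8] T. Kasuga. On the homogeneous linear partial differential equation of the first order. *Osaka Math. J.*, 7:39–67, 1955.

[9] S. Kempisty. Sur les fonctions quasicontinues. *Fund. Math.*, 19, 1932.

[10] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.

[11] V. K. Maslyuchenko and V. V. Mykhaylyuk. Solving of partial differential equations under minimal conditions. *J. Math. Phys. Anal. Geom.*, 4, 2008. arXiv:1512.07759.

[12] V. I. Myronyk and V. V. Mykhaylyuk. First-order linear partial differential equations in the class of separately differentiable functions. *Carpathian Math. Publ.*, 5, 2013.

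[13] S. Saks. *Theory of the Integral*. Second edition, 1937.

[14] M. Zinkevich, A. Davies and D. Schuurmans. Holographic feature representations of deep networks. *UAI*, 2017.

## A STANDARD RESULTS

We use three classical facts, and include their short proofs. A function is *separately continuous* if it is continuous in each variable. Partially differentiable functions are separately continuous.

**Fact 9 (cf. [1, 9])** *Let $h$ be separately continuous on an open subset of $\mathbb R^k$.*

1. *If $h(x)>c$, then every neighborhood of $x$ contains a nonempty open set on which $h>c$. Hence a bound $h\le c$ on a dense set holds everywhere.*
2. *If $h>c$ on $U\times\{s_0\}$, with $U\subseteq\mathbb R^{k-1}$ nonempty and open, then $h>c$ on $U'\times(s_0-\delta,s_0+\delta)$ for some nonempty open $U'\subseteq U$ and $\delta>0$.*

**Proof:** Both items are clear for $k=1$. Assume item 1 in dimension $k-1$. For item 2, shrink $U$ so that its product with an interval around $s_0$ lies in the domain. For large $m$, let $U_m$ be the set of $u\in U$ with $h(u,s)\ge c+1/m$ whenever $|s-s_0|<1/m$. These sets cover $U$, so by the category theorem one of them is dense in a nonempty open $U'\subseteq U$. Item 1, applied to each $-h(\cdot,s)$, extends the bound to all of $U'$. Finally, item 1 in dimension $k-1$ and item 2 together give item 1 in dimension $k$. ■

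**Fact 10** *A partially differentiable function is continuous on a dense open set.*

**Proof:** Every point $y$ satisfies, for some $m$, the bounds $|f(y+se_i)-f(y)|\le m|s|$ for all $i$ and $|s|\le1/m$. So every nonempty open set contains a box $W$ in which the points with one fixed $m$ are dense, and we may take its diameter to be less than $1/m$. For fixed $s$ and $i$, the left side is separately continuous in $y$. By Fact 9, the bound holds whenever $y$ and $y+se_i$ lie in $W$. Thus $f$ is Lipschitz on $W$. ■

Let $C$ be relatively closed in $\Omega\times\mathbb R$. A vector $\nu\ne0$ is an *exterior normal* at $q\in C$ if, for some $r>0$, the open ball $B(q+r\nu,r\|\nu\|)$ misses $C$. In that case

$$\nu\cdot(q'-q)\le\|q'-q\|^2/(2r)\qquad\text{for all }q'\in C. \tag{3}$$

**Fact 11 (cf. [2, 3])** *Let $G\subseteq\Omega$ be open and $X$ locally Lipschitz. Suppose that $\nu\cdot X(q)\le0$ for every exterior normal $\nu$ at every $q\in C\cap(G\times\mathbb R)$. Then a trajectory of $X$ in $G\times\mathbb R$ that starts in $C$ stays in $C$.*

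**Proof:** Since $C$ is relatively closed, it suffices to treat a short time interval. There $q(t)$ has a nearest point $q^*\in C$, which lies over $G$, and $q(t)-q^*$ is either zero or an exterior normal at $q^*$. Let $d(t)=\operatorname{dist}(q(t),C)^2$. Its upper right derivative is at most

$$2(q(t)-q^*)\cdot X(q(t))\le2(q(t)-q^*)\cdot\big(X(q(t))-X(q^*)\big)\le2L\,d(t),$$

where $L$ is a local Lipschitz constant. Gronwall's inequality gives $d=0$. ■

## B PROOF OF THE INVARIANCE THEOREM

We now prove Theorem 4. Recall that $C$ is the closure of the region on or below the graph of $f$.

**Theorem 4** *Under (2), every characteristic that starts in $C$ stays in $C$.*

**Proof:** We may assume that (2) is strict. Otherwise, replace $b$ by $b-\epsilon$ and let $\epsilon\to0$, using continuous dependence of trajectories and the closedness of $C$.

Fact 9 gives two properties of $C$.

- The interior of $C$ is dense in $C$. If $z<z'<f(x)$, then $f>z'$ on open sets arbitrarily near $x$.
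- If $(x,z)$ is interior to $C$, then $f(x)\ge z$. Otherwise $f<z'<z$ on open sets arbitrarily near $x$, and over these sets $C$ has no point of height $z$.

Call $(q,\nu)$ an *outward pair* if $\nu$ is an exterior normal at $q\in C$ and $\nu\cdot X(q)>0$. Let $F$ be the closure in $\Omega$ of the set of $x$ for which some outward pair has $q=(x,z)$. Fact 11 applies to $G=\Omega\setminus F$, so it suffices to show that $F$ is empty. Suppose that it is not. We proceed in three steps:

1. find a set $E$, dense in a portion of $F$, on which difference quotients are uniformly controlled;
2. approximate the point $q$ of an outward pair using $E$;
3. conclude that the pair is not outward.

*Step 1.* For $p\in\mathbb Q^n$ and positive rationals $\eta,\delta$, consider the set of $y\in F$ such that

$$y+se_i\in\Omega\ \text{ and }\ |f(y+se_i)-f(y)-p_is|\le\eta|s|\quad\text{for all } i\text{ and }|s|\le\delta, \tag{4}$$

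$$a(y,f(y))\cdot p-\eta\,\|a(y,f(y))\|_1\ \ge\ b(y,f(y)). \tag{5}$$

These countably many sets cover $F$. Indeed, since (2) is strict, we can take $\eta$ small, then $p$ within $\eta/2$ of $\nabla f(y)$ in each coordinate, and then $\delta$ small.

By the category theorem, there is an open $W\subseteq\Omega$ meeting $F$ such that one of these sets, $E$, is dense in $F\cap W$. Fix its $p,\eta,\delta$. By the definition of $F$, there is an outward pair $(q,\nu)$ with $q=(x,z)$ and $x\in W$.

*Step 2.* We claim that there are points $y_k\in E$ with

$$y_k\to x,\qquad \liminf_k f(y_k)\ge z. \tag{6}$$

Take any $R\in(0,\delta)$ such that the closed ball of radius $R$ about $q$ lies in $W\times\mathbb R$. Let $L$ be a Lipschitz constant for $X$ on this ball.

Since $\nu\cdot X(q)>0$, the trajectory from $q$ enters the exterior ball immediately. So for some $\tau>0$ it stays in $B(q,R/2)$ during $[0,\tau]$ and ends outside $C$. The interior of $C$ is dense in $C$, so the same is true of some trajectory $q(t)=(x(t),z(t))$ with $q(0)$ interior to $C$.

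Choose $0<r<R/2$ with $B(q(0),r)\subseteq C$, and define the open balls

$$B_t=B(q(t),re^{-Lt})\subseteq\mathbb R^{n+1},\qquad D_t=B(x(t),re^{-Lt})\subseteq\mathbb R^n .$$

By Gronwall's inequality, the backward trajectory from any point of $B_t$ lies in $B_{t'}$ at each time $t'\in[0,t]$.

The curve $x(t)$ meets $F$, since otherwise Fact 11 would keep $q(t)$ in $C$. So there is a first time $t^*$ at which the closed ball $\overline{D_{t}}$ meets $F$.

We have $B_{t^*}\subseteq C$. This is clear if $t^*=0$. Otherwise, each point of $B_{t^*}$ is the endpoint of a trajectory that starts in $B_0\subseteq C$ and lies over $G$ before time $t^*$. Fact 11 and closedness put that endpoint in $C$. As $B_{t^*}$ is open, its points are interior to $C$, and therefore

$$f\ \ge\ z(t^*)\ >\ z-R\qquad\text{on }D_{t^*}. \tag{7}$$

Pick $y^*\in F\cap\overline{D_{t^*}}$. There are $i$ and $s$, with $|s|\le r$, such that $y^*+se_i\in D_{t^*}$. If $y^*$ is the center, take $s=0$. Otherwise, choose a coordinate in which $y^*$ differs from the center and change it to that of the center, which strictly decreases the distance.

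Since $D_{t^*}$ is open and $E$ is dense in $F\cap W$, some $y\in E$ has $\|y-x\|<R$ and $y+se_i\in D_{t^*}$. By (4) and (7),

$$f(y)\ \ge\ z-R-(\|p\|_\infty+\eta)R .$$

Letting $R\to0$ proves (6).

*Step 3.* By (4), for small $|s|$ the points

$$\big(y_k+se_i,\ \min\{f(y_k),z\}+p_is-\eta|s|\big)$$

lie on or below the graph. By (6), their limit $(x+se_i,\ z+p_is-\eta|s|)$ lies in $C$.

Write $\nu=(\nu_1,\dots,\nu_n,\nu_0)$. Substitute this limit in (3), divide by $|s|$, and let $s\to0$ from each side. We obtain

$$|\nu_i+\nu_0p_i|\le\nu_0\eta\qquad(i=1,\dots,n). \tag{8}$$

Since $\nu\ne0$, this forces $\nu_0>0$. The exterior ball therefore contains $(x,z+\epsilon)$ for all small $\epsilon>0$, so $\limsup_k f(y_k)\le z$. Hence $(y_k,f(y_k))\to q$, and (5) passes to the limit. Together with (8), it gives

$$\nu\cdot X(q)\ \le\ \nu_0\big(-a(q)\cdot p+\eta\|a(q)\|_1+b(q)\big)\ \le\ 0 .$$

This contradicts the choice of $(q,\nu)$. ■

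## C PROOFS FOR INDIVIDUAL TRAJECTORIES

From now on $a$ depends only on $x$. If equality holds in (2), then $f$ also satisfies (2) for the field $-X$, and $-f$ satisfies the equation with $b$ replaced by $-b(x,-z)$.

**Proof of Theorem 5:** The first assertion is Fact 10. Let $f^*(x)=\inf_{r>0}\sup_{B(x,r)}f$, so that $C=\{(x,z):z\le f^*(x)\}$. Continuity at $x(0)$ gives $f^*(x(0))=z(0)$.

Suppose that $f^*(x(T))>z(T)$. Run a characteristic backward from a point of $C$ slightly above $(x(T),z(T))$. It follows the same curve $x(t)$, stays strictly above $z(t)$ by uniqueness, and stays in $C$ by Theorem 4 for $-X$. This gives $f^*(x(0))>z(0)$, a contradiction.

So $f^*(x(T))\le z(T)$. The same argument for $-f$ gives $(-f)^*(x(T))\le -z(T)$. Together these say that $f$ is continuous at $x(T)$ with value $z(T)$. ■

Fact 9 produces open sets near each end of a trajectory, but the flow need not carry one to the other. The next lemma matches them when the flow is triangular.

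**Lemma 12** *Let $x\in D=D'\times I\subseteq\mathbb R^k$, where $D'$ is an open box and $I$ is a nondegenerate interval, possibly with $x_k$ as an endpoint. Let $\Phi:D\to\mathbb R^k$ be continuous, triangular, and injective on $D'\times\{x_k\}$. Let $f$ and $g$ be separately continuous near $x$ and $\Phi(x)$, respectively.*

*If $f(x)>c$ and $g(\Phi(x))<c'$, then every neighborhood of $x$ contains a nonempty open set $U\subseteq D$ on which $f>c$ and $g\circ\Phi<c'$.*

**Proof:** Let $P_j=x+\operatorname{span}(e_1,\dots,e_j)$ and $P'_j=\Phi(x)+\operatorname{span}(e_1,\dots,e_j)$. Triangularity gives $\Phi(D\cap P_j)\subseteq P_j'$. Inside a small neighborhood of $x$, we construct nonempty sets $U_j\subseteq D\cap P_j$, open in $P_j$, on which both inequalities hold. Begin with $U_0=\{x\}$.

Suppose that $U_j$ is given and $j<k$. By item 2 of Fact 9, we can shrink $U_j$ so that $f>c$ on a neighborhood of $U_j$ in $P_{j+1}$. By invariance of domain, $\Phi(U_j)$ is open in $P'_j$. So item 2 also gives a point $y\in U_j$ such that $g<c'$ near $\Phi(y)$ in $P'_{j+1}$.

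As $\Phi$ is continuous, both inequalities hold near $y$ in $D\cap P_{j+1}$. This set contains a nonempty open subset $U_{j+1}$ of $P_{j+1}$. Finally, take $U=U_k$. ■

**Proof of Theorem 6:** If $a(x(0))=0$, then $x(t)=x$ is constant and (2) says that $b(x,f(x))\le0$. Comparison for the scalar equation $z'=b(x,z)$ gives $z(T)\le f(x)$.

Otherwise $a\neq0$ along the whole curve. Multiplying $X$ by a positive function $\mu(x)$ preserves (2) and only reparametrizes characteristics. So, after subdividing $[0,T]$, we may assume that $\Omega$ is a box and $a$ is triangular. The time-$T$ flow $\Phi$ of $a$ is then a triangular homeomorphism near $x(0)$.

Suppose that $z(0)\le f(x(0))$ but $f(x(T))<c'<z(T)$. Let $Z(y,c)$ be the final height of the characteristic starting at $(y,c)$. By continuous dependence, there is $c<z(0)$ such that $Z(y,c)>c'$ for all $y$ in a neighborhood of $x(0)$. Lemma 12 gives a nonempty open set $U$ in this neighborhood with $f>c$ on $U$ and $f<c'$ on $\Phi(U)$.

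For $y\in U$ we have $(y,c)\in C$, so $(\Phi(y),Z(y,c))\in C$ by Theorem 4. But $\Phi(U)$ is open, so no point of $C$ over it has height above $c'$. This contradiction proves the first assertion. Applying it to both $f$ and $-f$ proves the second. ■

**Proof of Theorem 1:** Apply Theorem 6 to $f$ and to $-f$, with $a(x)=x$ and $b(x,z)=z-\epsilon$. For all $x\in\Omega$ and $\lambda\ge1$, this gives

$$f(\lambda x)-\epsilon\ge\lambda(f(x)-\epsilon),\qquad f(\lambda x)+\epsilon\le\lambda(f(x)+\epsilon).$$

So $(f(\lambda x)-\epsilon)/\lambda$ is nondecreasing in $\lambda$, and $(f(\lambda x)+\epsilon)/\lambda$ is nonincreasing. They differ by $2\epsilon/\lambda$, so as $\lambda\to\infty$ they have a common limit $h(x)\in[f(x)-\epsilon,f(x)+\epsilon]$. Since $h(x)=\lim_{\lambda\to\infty}f(\lambda x)/\lambda$, the function $h$ is homogeneous. ■

**Proof of Theorem 3:** If $b=\inf_\Omega v\cdot\nabla f$ is finite, apply Theorem 6 to the constant field $(v,b)$. Otherwise the lower bound is trivial. For the upper bound, replace $f$ by $-f$. ■

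## D PROOFS FOR LINEAR SYMMETRIES

### D.1 CONSTRUCTING COUNTEREXAMPLES

Seen in the space of trajectories, the coordinate directions may turn as we move along a fixed trajectory. If they all turn, an invariant function can have different limits along them at different times.

**Lemma 13** *Let $n\ge3$ and let $a$ be a smooth field near $x_0$. Suppose that the triples $\{a(x_0),e_i,e_j\}$ and $\{a(x_0),e_i,\partial_ia(x_0)\}$ are linearly independent for all $i\ne j$. Then on some neighborhood of $x_0$ there is a bounded partially differentiable $f$ with $a\cdot\nabla f=0$ everywhere that is not constant on the trajectory through $x_0$.*

**Proof:** Let $\gamma(t)$ be this trajectory, with $\gamma(0)=x_0$. The flow-box theorem gives a smooth submersion $\pi$ from a neighborhood of $x_0$ to $\mathbb R^{n-1}$ whose fibers are arcs of trajectories, with $\pi^{-1}(0)=\gamma$. Write

$$\pi(\gamma(t)+se_i)=s\,V_i(t,s)$$

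with $V_i$ smooth, and put $v_i=V_i(0,0)$ and $v_i'=\partial_tV_i(0,0)$.

We have $v_i=D\pi(x_0)e_i$. Differentiating $D\pi\,a=0$ in the $i$th coordinate gives $v_i'=-D\pi(x_0)\,\partial_ia(x_0)$. The kernel of $D\pi(x_0)$ is spanned by $a(x_0)$. So the hypotheses say that the $v_i$ are pairwise independent, and that each pair $v_i,v_i'$ is independent.

Choose linear forms with $\alpha_i(v_i)=\beta_i(v_i')=1$ and $\alpha_i(v_i')=\beta_i(v_i)=0$. The map

$$(t,s)\mapsto\left(\frac{\beta_i(V_i(t,s))}{\alpha_i(V_i(t,s))},\ s\,\alpha_i(V_i(t,s))\right)$$

fixes the origin and has Jacobian determinant $1$ there. Let $T_i$ be the first component of its local inverse. It is smooth and bounded on $(-\rho,\rho)^2$ for some $\rho>0$.

Choose smooth functions $\chi_i$ on $\mathbb R^{n-1}\setminus\{0\}$, invariant under multiplication by nonzero scalars and with disjoint supports, such that $\chi_i=1$ near $v_i$ and $\chi_i$ is supported in $\{|\beta_i|<\rho|\alpha_i|\}$. For small $y\ne0$, define

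$$g(y)=\sum_i\chi_i(y)\,T_i\big(\beta_i(y)/\alpha_i(y),\ \alpha_i(y)\big).$$

This function is smooth and bounded, and $g(sV_i(t,s))=t$ for all small $t$ and all small $s\ne0$.

On a small neighborhood of $x_0$, put $f=g\circ\pi$ off $\gamma$ and $f(\gamma(t))=t$. Off $\gamma$, the function $f$ is smooth and constant on trajectories. On $\gamma$, we have $f(\gamma(t)+se_i)=t$ for small $s$, so all partial derivatives vanish. ■

### D.2 THE CLASSIFICATION

**Theorem 8** *A matrix is faithful if and only if its core is empty, or deleting some one row of its core leaves a matrix of rank at most one.*

**Proof:** Write $a(x)=Ax$ and let $B$ be the core. Number the deleted vertices first, in order of deletion. Then for $j\notin K$, the component $a_j$ depends only on $x_j,\dots,x_n$, and $a_K(x)=Bx_K$.

*Necessity.* Suppose that $K\neq\emptyset$ and that, for each $i\in K$, the matrix $B^{(i)}$ obtained by deleting row $i$ has rank at least two. A counterexample for $B$, viewed as a function of $x_K$ alone, is a counterexample for $A$. So we work in $\mathbb R^K$.

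The matrix $B$ has at least three nonzero rows. Hence, for $i\ne j$, the vectors $Bx,e_i,e_j$ are independent for all $x$ outside a proper subspace.

Each $i\in K$ has an outgoing edge within $K$, so $B^{(i)}e_i\ne0$. Since $B^{(i)}$ has rank at least two, $B^{(i)}x$ is independent of $B^{(i)}e_i$ for all $x$ outside a proper subspace. For such $x$, the vectors $Bx,e_i,Be_i$ are independent.

Lemma 13 therefore applies at any point outside these finitely many subspaces.

*Sufficiency.* If $K$ is empty, then $a$ is triangular and Theorem 6 applies. Otherwise write $K=\{k,\dots,n\}$, with $k$ the index of the row to be deleted. For $j>k$ we have $a_j(x)=u_j\ell(x)$, where $\ell$ is a linear form in $x_K$. Because $k$ has an outgoing edge within $K$, we have $\ell(e_k)\ne0$ and some $u_j\ne0$. After renumbering and rescaling $\ell$, assume that $u_n=1$.

Let $f$ be a solution on $\Omega$ and let $x\in\Omega$. It suffices to show that $f(e^{TA}x)=f(x)$ for all small $|T|$. There are three cases.

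1. *$\ell(x)\ne0$.* Near $x$, the field $a/|\ell|$ is triangular, since its components after the $k$th are constant. By Theorem 6, $f$ is constant on every arc on which $\ell\ne0$.

2. *$\ell(x)=0$ and $a_k(x)=0$.* Then $Bx_K=0$. On the affine subspace $\{y:y_K=x_K\}$, the field is tangent and triangular. Theorem 6 applies to the restriction of $f$, unless the subspace is a single stationary point, in which case there is nothing to prove.

3. *$\ell(x)=0$ and $a_k(x)\ne0$.* Then $\ell(Ax)=\ell(e_k)a_k(x)\ne0$. Let $\sigma$ be its sign, so that $\sigma\ell$ strictly increases along trajectories near $x$. Fix a small $T>0$, and put $x'=e^{TA}x$. Negative $T$ is handled by replacing $A$ with $-A$.

   We have $a_n(x')=\ell(x')\ne0$. So the implicit function theorem gives a smooth function $\tau(y)$ near $x$, depending only on $y_K$, with $\tau(x)=T$ and $(e^{\tau(y)A}y)_n=x'_n$. Define

   $$\Phi(y)=e^{\tau(y)A}y,\qquad P=x+\operatorname{span}(e_1,\dots,e_k),\qquad P'=x'+\operatorname{span}(e_1,\dots,e_k).$$

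   The quantities $y_j-u_jy_n$ are conserved for $j>k$, so $\Phi$ maps $P$, near $x$, into $P'$. On $P$ the time $\tau$ depends only on $y_k$, so $\Phi$ is triangular in the first $k$ coordinates. Where $y_k=x_k$ it equals $e^{TA}$, and so is injective.

   On $P$ we have $\ell(y)=\ell(e_k)(y_k-x_k)$. Let $D$ be the half of a small box about $x$ in $P$ on which $\sigma\ell\ge0$. If $y$ is interior to $D$, then $\sigma\ell>0$ on the arc from $y$ to $\Phi(y)$, so $f(y)=f(\Phi(y))$ by case 1.

   If $f(x)>c>f(x')$ for some $c$, then Lemma 12, applied to $f|_P$ and $f|_{P'}$, gives interior points $y$ of $D$ with $f(y)>c>f(\Phi(y))$. This is impossible. The same argument applies to $-f$, so $f(x)=f(x')$. ■
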